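# A short proof of the regret bound for exploration via linear loss perturbations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the regret bound for *exploration via linear loss perturbations* (EVILL), the algorithm of Janz, Liu, Ayoub and Szepesvári. In self-concordant generalised linear bandits, its regret after a warm-up is $\tilde O(d^{3/2}\sqrt{n\dot\mu_\star})$, where $\dot\mu_\star$ is the reward variance of the optimal arm. The original proof has a gap, and the known repair, written for Thompson sampling, goes through the Gaussian Poincaré inequality. We instead linearise the perturbed minimiser around the true parameter and use two elementary consequences of greedy arm selection. The proof covers the original tuning and warm-up condition, and loses no logarithmic factors.

## 1 INTRODUCTION

Randomised exploration is often easier to run than to analyse. EVILL, due to Janz et al. (2024), is a good example: it adds a random linear term to the negative log-likelihood and acts greedily with respect to the minimiser. In generalised linear bandits, this is a variant of the perturbed history exploration of Kveton et al. (2020). The main theorem of Janz et al. is a regret bound for EVILL that scales with the standard deviation of the optimal arm's reward.

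Their proof splits the regret into an optimism term and a prediction term. As an update to their paper explains, the treatment of the first term, inherited from Faury et al. (2022), is invalid: it multiplies an upper bound on a slope by a quantity of unknown sign. For a repair, the update refers the reader to Perneczky et al. (2026). That work keeps the split and controls the optimism term through the variance of the sampled optimal value. It treats Thompson sampling, whose parameter is conditionally Gaussian, and so must still be adapted to EVILL, whose parameter in general is not.

In this paper, we show that neither the split nor the variance calculation is needed. We apply the slope bound to the suboptimality gap of the played arm, which is nonnegative, and control that gap by a variant of an argument of Agrawal and Goyal (2013). Our contributions are the following:

- We prove the theorem of Janz et al. for their algorithm, under their assumptions and with their tuning. The proof takes three short lemmas and a summation, and includes the confidence bound.
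- We handle the estimate, the perturbed estimate and optimism with one deterministic lemma.
- We obtain a slightly stronger statement. It bounds the sum of *squared* per-round regrets, has no second-order term, and permits a shorter warm-up.

## 2 PROBLEM SETTING

**Notation** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|v\|_H^2=v^\top Hv$, $\preceq$ for the Loewner order and $\vee$ for the maximum. Dots denote derivatives of functions of one variable.

**Bandits & regret** Let $Q$ be a non-degenerate distribution on $\mathbb R$ for which $\psi(u)=\log\int e^{uy}Q(dy)$ is finite for all $u\in\mathbb R$. Its natural exponential family is $Q_u(dy)=e^{uy-\psi(u)}Q(dy)$. The function $\psi$ is smooth, and $Q_u$ has mean $\mu(u)=\dot\psi(u)$ and variance $\dot\mu(u)>0$.

In round $t$, the learner picks $X_t$ from a non-empty compact set $\mathcal X\subset\mathbb R^d$. Given everything up to and including this choice, the reward $Y_t$ has law $Q_{X_t^\top\theta_\star}$, where $\theta_\star$ is unknown. With $x_\star\in\arg\max_{x\in\mathcal X}x^\top\theta_\star$, the regret is
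$$
R(n)=\sum_{t=1}^n r_t,\qquad r_t=\mu(x_\star^\top\theta_\star)-\mu(X_t^\top\theta_\star).
$$
We set $\dot\mu_\star=\dot\mu(x_\star^\top\theta_\star)$ and let $\Delta$ be the largest possible value of $r_t$. The $\sigma$-algebra $\mathcal F_t$ records rounds $1,\dots,t$, including the learner's randomisation.

**Regularised negative log-likelihood** For $\lambda>0$, the loss after $t$ rounds and its Hessian are
$$
\mathcal L_t(\theta)=\frac\lambda2\|\theta\|^2+\sum_{i=1}^t\big(\psi(X_i^\top\theta)-Y_iX_i^\top\theta\big),\qquad
H_t(\theta)=\lambda I+\sum_{i=1}^t\dot\mu(X_i^\top\theta)X_iX_i^\top .
$$
Let $\hat\theta_t$ be the minimiser of $\mathcal L_t$, and abbreviate $H_t=H_t(\theta_\star)$ and $\widehat H_t=H_t(\hat\theta_t)$. As in the analysis of Janz et al., losses are minimised over $\mathbb R^d$.

## 3 THE EVILL ALGORITHM

The first $\tau\le n$ rounds supply *prior observations*. Their arms may be chosen by any rule based on the past, and $\tau$ may be a stopping time. Given a scale $a>0$, in each round $t>\tau$, EVILL does the following:

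1. It draws fresh independent vectors $Z_t\sim\mathcal N(0,I_d)$ and $Z_t'\sim\mathcal N(0,I_{t-1})$.
2. It forms $W_t=a\sqrt\lambda\,Z_t+a\sum_{i<t}\dot\mu(X_i^\top\hat\theta_{t-1})^{1/2}Z'_{t,i}X_i$.
3. It computes $\theta_t=\arg\min_\theta\{\mathcal L_{t-1}(\theta)+W_t^\top\theta\}$ and plays $X_t\in\arg\max_{x\in\mathcal X}x^\top\theta_t$.

For the analysis, we define $W_t$ and $\theta_t$ also for $t\le\tau$, where they go unused. Given $\mathcal F_{t-1}$, the vector $W_t$ has law $\mathcal N(0,a^2\widehat H_{t-1})$. The first-order conditions can therefore be written as
$$
\nabla\mathcal L_{t-1}(\hat\theta_{t-1})=0,\qquad \nabla\mathcal L_{t-1}(\theta_t)=a\widehat H_{t-1}^{1/2}A_t,\qquad A_t\mid\mathcal F_{t-1}\sim\mathcal N(0,I_d). \tag{1}
$$

### 3.1 Why is occasional optimism enough?

Let $g(x)=(x_\star-x)^\top\theta_\star\ge0$ be the gap of arm $x$. Suppose that $|x^\top(\theta_t-\theta_\star)|\le w_t(x)$ for all arms, with widths $w_t$ determined before round $t$, and put
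$$
m_t=\min_{x\in\mathcal X}\{g(x)+w_t(x)\}.
$$
Greedy selection gives $g(X_t)\le w_t(X_t)+m_t$ in every round. It also gives $m_t\le2w_t(X_t)$ in *optimistic* rounds, those with $x_\star^\top\theta_t\ge x_\star^\top\theta_\star$.

Now, $m_t$ is fixed before the perturbation is drawn. If optimism has constant probability, the optimistic rounds thus carry a constant fraction of $\sum_t m_t^2$. What remains is $\sum_tw_t(X_t)^2$, an elliptical potential. Appendix E makes this precise.

### 3.2 Relation to earlier analyses

The closest work is that of Perneczky et al. (2026). Like them, we use that after the warm-up every played arm has variance comparable to $\dot\mu_\star$. To pass from optimism to regret, they combine Cantelli's inequality, the Gaussian Poincaré inequality (with the theorems of Rademacher and Danskin), and the inequalities of Azuma–Hoeffding and Freedman. We replace that chain with the two inequalities above and one application of Markov's inequality. Their result concerns a different algorithm, allows a wider class of reward families and has better numerical constants; we do not reprove it.

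The quantity $m_t$ is a variant of the least uncertain unsaturated arm of Agrawal and Goyal (2013), also used by Kveton et al. (2020). The view that optimistic rounds pay for the others is developed by Abeille and Lazaric (2017).

Janz et al. (2024) compare $\hat\theta_{t-1}$ with $\theta_\star$, and then $\theta_t$ with $\hat\theta_{t-1}$. Each comparison starts from a crude Euclidean bound that is later refined, and optimism needs a further matrix expansion. Centring everything at $\theta_\star$ reduces these steps to Lemma 1.

## 4 RESULTS FOR GENERALISED LINEAR BANDITS

Together with the setting of Section 2, the following are the conditions of Janz et al.

**Assumption 1.** For known constants $L,M,S>0$:

1. $\dot\mu(u)\le L$ and $|\ddot\mu(u)|\le M\dot\mu(u)$ for all $u\in\mathbb R$;
2. $\|x\|\le1$ for all $x\in\mathcal X$, and $\|\theta_\star\|\le S$.

**Theorem 1** (stated by Janz et al., 2024)**.** *Under Assumption 1, suppose that the prior observations almost surely satisfy*
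$$
\max_{x\in\mathcal X}\|x\|_{V_\tau^{-1}}\le b,\qquad V_\tau=\lambda I+\sum_{i=1}^\tau X_iX_i^\top . \tag{2}
$$
*For suitable $a,\lambda>0$ and small enough $b>0$, with high probability, EVILL has regret*
$$
R(n)\le\tilde O\big(d^{3/2}\sqrt{n\dot\mu_\star}\big)+\tau\Delta ,
$$
*where $\tilde O$ hides logarithmic factors and constants depending on $L$, $M$ and $S$.*

**Remark 1.** With the confidence level and problem parameters held fixed, a warm-up of length $\tau=O((\log n)^2)$ suffices; see Remark 3.

Appendix C gives the explicit form of the theorem. Beyond elementary probability and linear algebra, its proof uses two textbook facts:

- *Ville's inequality.* A nonnegative supermartingale $(N_t)$ with $N_0\le1$ satisfies $\mathbb P(\sup_tN_t>1/\delta)\le\delta$.
- *The Gaussian norm bound.* If $A\sim\mathcal N(0,I_d)$ and $s\ge0$, then $\mathbb P(\|A\|>\sqrt d+s)\le e^{-s^2/2}$.

## 5 CONCLUSION

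After the warm-up, EVILL can be analysed as a linear bandit algorithm. Its parameter is close to an affine function of the perturbation, and every arm it plays has about the same variance. Both facts rely on the warm-up, and our argument does not address whether it can be removed.

## A SELF-CONCORDANCE AND LINEARISATION

Assumption 1 is in force throughout the appendices. It makes $\log\dot\mu$ an $M$-Lipschitz function, so
$$
\dot\mu(u')\le e^{M|u'-u|}\dot\mu(u)\qquad\text{for all }u,u'\in\mathbb R. \tag{3}
$$
The following lemma inverts the gradient of the loss near $\theta_\star$. Its proof uses standard self-concordance estimates (Bach, 2010; Sun and Tran-Dinh, 2019; Faury et al., 2020).

**Lemma 1.** *Fix $t$, write $H=H_t$, and suppose that $M\|x\|_{H^{-1}}\le\varepsilon$ for all $x\in\mathcal X$. For $\theta\in\mathbb R^d$, let $v=\theta-\theta_\star$ and $z=\nabla\mathcal L_t(\theta)-\nabla\mathcal L_t(\theta_\star)$. If $\varepsilon\|z\|_{H^{-1}}\le1/4$, then*
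$$
\|v\|_H\le2\|z\|_{H^{-1}},\qquad e^{-1/2}H\preceq H_t(\theta)\preceq e^{1/2}H,\qquad \|v-H^{-1}z\|_H\le4\varepsilon\|z\|_{H^{-1}}^2 .
$$

*Proof.* Let $D=\varepsilon\|v\|_H$. By Cauchy–Schwarz, $M|X_i^\top v|\le D$ for all $i$, so (3) gives
$$
e^{-sD}H\preceq H_t(\theta_\star+sv)\preceq e^{sD}H,\qquad s\in[0,1]. \tag{4}
$$
We have $z=Gv$ for $G=\int_0^1H_t(\theta_\star+sv)\,ds$. Since $\int_0^1e^{-sD}ds\ge1/(1+D)$, it follows that $\|v\|_H^2\le(1+D)\,v^\top z$. Hence
$$
\|v\|_H\le(1+D)\|z\|_{H^{-1}}\le\|z\|_{H^{-1}}+\tfrac14\|v\|_H .
$$
This gives the first claim, and with it $D\le1/2$. The second claim follows from (4) at $s=1$.

Finally, $|e^{\pm sD}-1|\le2sD$, so integrating (4) gives $-DH\preceq H-G\preceq DH$. Thus $H^{-1/2}(H-G)H^{-1/2}$ has operator norm at most $D$, and
$$
\|v-H^{-1}z\|_H=\|H^{-1/2}(H-G)v\|\le D\|v\|_H\le4\varepsilon\|z\|_{H^{-1}}^2.\qquad\square
$$

## B A CONFIDENCE BOUND FOR THE GRADIENT

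Fix $n\ge1$, $\delta\in(0,1)$ and $\lambda>0$, and let
$$
\ell=d\log\Big(2\sqrt{1+\tfrac{nL}{d\lambda}}\Big)+\log\frac1\delta,\qquad \gamma=\sqrt\lambda\Big(S+\frac1M\Big)+\frac{2M\ell}{\sqrt\lambda}.
$$
For $t\le n$, the trace of $H_t$ is at most $d\lambda+nL$. The AM–GM inequality then gives
$$
\det(H_t/\lambda)\le\big(1+\tfrac{nL}{d\lambda}\big)^d . \tag{5}
$$

Up to constants, the next lemma is the inequality of Faury et al. (2020), as extended to unbounded rewards by Janz et al. (2024). We prove it by the method of mixtures (see Abbasi-Yadkori et al., 2011) with a uniform mixing measure. Related volume comparisons appear in Lee et al. (2024) and Ziemann (2025).

**Lemma 2.** *The event $\mathcal E=\{\|\nabla\mathcal L_t(\theta_\star)\|_{H_t^{-1}}\le\gamma\text{ for all }0\le t\le n\}$ has probability at least $1-\delta$.*

*Proof.* For $Y\sim Q_u$ and $|s|\le1/M$, Taylor's formula and (3) give
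$$
\log\mathbb E\,e^{s(Y-\mu(u))}=\psi(u+s)-\psi(u)-s\mu(u)\le s^2\dot\mu(u)\int_0^1(1-y)e^y\,dy\le s^2\dot\mu(u).
$$
Let $U_t=\sum_{i\le t}(Y_i-\mu(X_i^\top\theta_\star))X_i$ and $\mathcal B=\{\eta\in\mathbb R^d:\|\eta\|\le1/M\}$. Taking $s=\eta^\top X_t$ above shows that, for each $\eta\in\mathcal B$, the process $\exp(\eta^\top U_t-\|\eta\|_{H_t}^2)$ is a supermartingale with initial value at most one. The same holds for its uniform average $N_t$ over $\mathcal B$. By Ville's inequality, with probability at least $1-\delta$, we have $N_t\le1/\delta$ for all $t$.

On this event, fix $t\le n$ and let $\rho=\sqrt\lambda/(2M)$. Choose $\eta_0$ with $\|\eta_0\|_{H_t}=\rho$ and $\eta_0^\top U_t=\rho\|U_t\|_{H_t^{-1}}$. Since $H_t\succeq\lambda I$, the ellipsoid $K=\{\eta:\|\eta-\eta_0\|_{H_t}\le\rho\}$ lies in $\mathcal B$. By (5),
$$
\operatorname{vol}(K)/\operatorname{vol}(\mathcal B)=2^{-d}\det(H_t/\lambda)^{-1/2}\ge e^{-\ell}/\delta .
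$$
As $K$ is symmetric about $\eta_0$, the average of $\eta^\top U_t-\|\eta\|_{H_t}^2$ over $K$ is at least $\rho\|U_t\|_{H_t^{-1}}-2\rho^2$. Restricting the integral that defines $N_t$ to $K$ and using Jensen's inequality, we get
$$
1\ge\delta N_t\ge\exp\big(\rho\|U_t\|_{H_t^{-1}}-2\rho^2-\ell\big).
$$
Therefore $\|U_t\|_{H_t^{-1}}\le2\rho+\ell/\rho$. The result follows because $\nabla\mathcal L_t(\theta_\star)=\lambda\theta_\star-U_t$ and $\|\lambda\theta_\star\|_{H_t^{-1}}\le\sqrt\lambda S$. $\square$

## C FORMAL STATEMENT OF THE REGRET BOUND

With $\ell$ and $\gamma$ as in Appendix B, let
$$
C=4\vee\big(\sqrt d+\sqrt{2\log(n/\delta)}\big),\qquad \kappa=1\vee\max_{|u|\le S}1/\dot\mu(u).
$$

**Theorem 2.** *Let $a\ge\gamma/2$, and suppose that (2) holds with $b\le(16M\sqrt\kappa\,aC^2)^{-1}$. There is an absolute constant $c$ such that, with probability at least $1-3\delta$,*
$$
\sum_{t=\tau+1}^nr_t^2\le c\,a^2C^2\,\dot\mu_\star(1+L/\lambda)\,\ell ,
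$$
*and consequently $R(n)\le aC\sqrt{c\,n\dot\mu_\star(1+L/\lambda)\ell}+\tau\Delta$.*

*Proof of Theorem 1, given Theorem 2.* Let $\Lambda=\log\big(e\sqrt{1+nL/d}\vee1/\delta\big)$ and take the tuning of Janz et al.,
$$
\lambda=1\vee\frac{2dM\Lambda}{S},\qquad a=\sqrt\lambda\Big(S+\frac1{2M}\Big)+\frac{2dM\Lambda}{\sqrt\lambda}.
$$
As $\lambda\ge1$, we have $\ell\le2d\Lambda$, and so $\gamma\le2a$. Theorem 2 gives
$$
R(n)\le2aC\sqrt{c\,n\dot\mu_\star(1\vee L)\,d\Lambda}+\tau\Delta . \tag{6}
$$
Both $C$ and $a\le\sqrt\lambda\,(2S+1/(2M))$ are $\tilde O(\sqrt d)$. $\square$

**Remark 2.** This also recovers the formal statement of Janz et al. (their Theorem 3). Their constant $C_d(\delta')$ is at least $C$, so their $b$ is at most $(22M\sqrt\kappa\,aC^2)^{-1}$ and meets our condition. Up to an absolute constant, (6) is their bound with the second-order term deleted. They write $L$ for our $1\vee L$, although their elliptical potential lemma also carries a maximum with one. The two agree when the upper bound $L$ is taken to be at least one.

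The last two appendices prove Theorem 2 and assume its conditions.

## D THE GOOD EVENTS AND OPTIMISM

Let $\mathcal G=\{\|A_t\|\le C\text{ for all }t\in[n]\}$. By the Gaussian norm bound and a union bound, $\mathbb P(\mathcal G)\ge1-\delta$. With $\beta=4aC$, define
$$
w_t(x)=\beta\|x\|_{H_{t-1}^{-1}},\qquad h_t=\widehat H_{t-1}^{1/2}H_{t-1}^{-1}x_\star,\qquad O_t=\mathbf 1\{h_t^\top A_t\ge4\|h_t\|\}.
$$
The vector $h_t$ is $\mathcal F_{t-1}$-measurable. Hence, whether or not the good events hold,
$$
\mathbb P(O_t=1\mid\mathcal F_{t-1})\ge p:=\mathbb P(\mathcal N(0,1)\ge4). \tag{7}
$$

**Lemma 3.** *On $\mathcal E\cap\mathcal G$, for all $\tau<t\le n$:*

*(a) $|x^\top(\theta_t-\theta_\star)|\le w_t(x)\le1/(2M)$ for all $x\in\mathcal X$;*

*(b) if $O_t=1$, then $x_\star^\top\theta_t\ge x_\star^\top\theta_\star$.*

*Proof.* Write $H=H_{t-1}$, $\widehat H=\widehat H_{t-1}$ and $\xi=-\nabla\mathcal L_{t-1}(\theta_\star)$, so that $\|\xi\|_{H^{-1}}\le\gamma\le2a$. Since $H\succeq V_\tau/\kappa$, condition (2) lets us use Lemma 1 with $\varepsilon=1/(16aC^2)$. In particular, that lemma applies whenever $\|z\|_{H^{-1}}\le2aC$.

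At $\theta=\hat\theta_{t-1}$, equation (1) gives $z=\xi$, and we obtain $e^{-1/2}H\preceq\widehat H\preceq e^{1/2}H$. At $\theta=\theta_t$, it gives $z=\xi+a\widehat H^{1/2}A_t$. Using $C\ge4$,
$$
\|z\|_{H^{-1}}\le2a+e^{1/4}a\|A_t\|\le2aC .
$$
Lemma 1 now yields
$$
\|\theta_t-\theta_\star\|_H\le\beta,\qquad \|\theta_t-\theta_\star-H^{-1}z\|_H\le16\varepsilon a^2C^2=a. \tag{8}
$$
Part (a) follows from the first bound, Cauchy–Schwarz and $Mw_t(x)\le\beta\varepsilon\le1/2$. By the second bound,
$$
x_\star^\top(\theta_t-\theta_\star)\ge x_\star^\top H^{-1}z-a\|x_\star\|_{H^{-1}}\ge a\,h_t^\top A_t-3a\|x_\star\|_{H^{-1}} .
$$
When $O_t=1$, this is nonnegative, because $4\|h_t\|\ge4e^{-1/4}\|x_\star\|_{H^{-1}}\ge3\|x_\star\|_{H^{-1}}$. $\square$

## E PROOF OF THE REGRET BOUND

*Proof of Theorem 2.* All sums run over $\tau<t\le n$. Recall that $g(x)=(x_\star-x)^\top\theta_\star$ and $m_t=\min_{x\in\mathcal X}\{g(x)+w_t(x)\}$. The variable $m_t$ is $\mathcal F_{t-1}$-measurable, and $0\le m_t\le w_t(x_\star)\le\beta/\sqrt\lambda$.

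**Rounds with $O_t=1$ carry a constant fraction.** Let $q_t=\mathbf 1\{t>\tau\}\lambda m_t^2/\beta^2$, which lies in $[0,1]$ and is $\mathcal F_{t-1}$-measurable. By (7),
$$
\mathbb E[e^{-q_tO_t}\mid\mathcal F_{t-1}]\le1-p(1-e^{-q_t})\le e^{-pq_t/2}.
$$
Hence $\exp\sum_t(pq_t/2-q_tO_t)$ has expectation at most one. By Markov's inequality, with probability at least $1-\delta$,
$$
\frac p2\sum_tm_t^2\le\sum_tO_tm_t^2+\frac{\beta^2}{\lambda}\log\frac1\delta . \tag{9}
$$
From now on, suppose that $\mathcal E$, $\mathcal G$ and (9) all hold, which has probability at least $1-3\delta$. The rest of the proof is deterministic.

**Bounding the gaps.** By Lemma 3(a) and the choice of $X_t$, for every arm $x$,
$$
X_t^\top\theta_\star+w_t(X_t)\ \ge\ X_t^\top\theta_t\ \ge\ x^\top\theta_t\ \ge\ x^\top\theta_\star-w_t(x).
$$
Optimising over $x$ gives
$$
g(X_t)\le w_t(X_t)+m_t. \tag{10}
$$
If $O_t=1$, take $x=x_\star$ and use Lemma 3(b) in place of the last inequality of the chain. This gives $g(X_t)\le w_t(X_t)$. Since $m_t\le g(X_t)+w_t(X_t)$, in every round we have
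$$
O_tm_t\le2w_t(X_t). \tag{11}
$$
Combining (9)–(11) and using $\log(1/\delta)\le\ell$,
$$
\sum_tg(X_t)^2\le2\sum_tw_t(X_t)^2+2\sum_tm_t^2\le\frac{\beta^2}{p}\Big(18\sum_t\|X_t\|_{H_{t-1}^{-1}}^2+\frac{4\ell}\lambda\Big). \tag{12}
$$

**From gaps to regret.** By (10) and Lemma 3(a), $0\le g(X_t)\le w_t(X_t)+w_t(x_\star)\le1/M$. So, by (3), $\dot\mu$ is within a factor $e$ of $\dot\mu_\star$ on the interval $[X_t^\top\theta_\star,\,x_\star^\top\theta_\star]$. It follows that
$$
0\le r_t\le e\dot\mu_\star\,g(X_t),\qquad \dot\mu_\star\le e\,\dot\mu(X_t^\top\theta_\star). \tag{13}
$$

We finish with the usual elliptical potential argument. Let $s_t=\dot\mu(X_t^\top\theta_\star)\|X_t\|_{H_{t-1}^{-1}}^2$. Then $s_t\le L/\lambda$ and $\det H_t=(1+s_t)\det H_{t-1}$. Using (13), the inequality $s\le(1+s)\log(1+s)$ and (5),
$$
\dot\mu_\star\sum_t\|X_t\|_{H_{t-1}^{-1}}^2\le e\sum_ts_t\le e(1+L/\lambda)\log\det(H_n/\lambda)\le2e(1+L/\lambda)\ell .
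$$
Together with (12), (13) and $\dot\mu_\star\le L$, this gives
$$
\sum_tr_t^2\le e^2\dot\mu_\star^2\sum_tg(X_t)^2\le\frac{e^2(36e+4)}{p}\,\beta^2\dot\mu_\star(1+L/\lambda)\ell .
$$
This is the first claim, with $c=16e^2(36e+4)/p$. The second follows by Cauchy–Schwarz, as the first $\tau$ rounds cost at most $\tau\Delta$. $\square$

**Remark 3** (Length of the warm-up)**.** Let $C_0=\sqrt d+5$. At the cost of doubling $c$, the factor $C^2$ in the condition on $b$ may be replaced by $C\vee C_0^2$. To see this, replace $O_t$ by $O_t\mathbf 1\{\|A_t\|\le C_0\}$, so that (7) holds with $p-e^{-25/2}\ge p/2$ in place of $p$. In Lemma 3, take $\varepsilon=1/(16a(C\vee C_0^2))$. The proof of (a) is unchanged. The second bound in (8) is needed only when $O_t=1$, and it still holds there because $\|z\|_{H^{-1}}\le2aC_0$.

With the tuning of Appendix C, we may thus take $b^{-2}=O((\log n)^2)$, all else being fixed. The Kiefer–Wolfowitz theorem (Lattimore and Szepesvári, 2020, Theorem 21.1), applied in the span of $\mathcal X$, gives a distribution $\pi$ on at most $d(d+1)/2$ arms such that $\max_{x\in\mathcal X}\|x\|_{V(\pi)^{-1}}^2\le d$, where $V(\pi)=\sum_x\pi(x)xx^\top$. Playing each arm $x$ in its support $\lceil\pi(x)d/b^2\rceil$ times ensures (2) with $\tau\le d/b^2+d(d+1)/2=O((\log n)^2)$.
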